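\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximating The Routing Time On Pyramids And Bounded Degree Hyperbolic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating The Routing Time}
\institute{}
\maketitle

\begin{abstract}
This paper concerns the \textit{routing via matchings} model of Alon, Chung and
Graham. Each vertex of a connected $N$-vertex graph $G$ holds a pebble, a step
exchanges the pebbles across the edges of a matching, and $rt(G,\pi)$ is the
fewest steps that carry out the permutation $\pi$. For pyramids, Banerjee and
Richards bounded the worst case over $\pi$. We show that a linear program
determines the routing time of \emph{each} permutation up to a constant factor,
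on pyramids of any fixed dimension and on all Gromov hyperbolic graphs of bounded
degree. A routing of that length can be found in expected polynomial time. The
factor depends only on the degree and the hyperbolicity constant. On median
graphs of bounded degree the same program gives an
$O(\log^{3/2}N)$-approximation. With a degree bound alone, or with hyperbolicity
alone, the program can be off by a polynomial factor.

\medskip\noindent\textbf{Keywords:} Routing, Pyramids, Permutations, Hyperbolic
Graphs, Approximation
\end{abstract}

\section{Routing Time On Pyramids And Hyperbolic Graphs}

Routing via matchings goes back to Alon, Chung and Graham \cite{ACG}. Every
vertex $v$ of a connected $N$-vertex graph $G$ carries a pebble addressed to
$\pi(v)$. In one \emph{step} we pick a matching and exchange the two pebbles on
each of its edges. The \emph{routing time} $rt(G,\pi)$ is the fewest steps that
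deliver all the pebbles. Its maximum over $\pi$ is the \emph{routing number},
which is at most $3N$ \cite{ACG}. Routing numbers have been studied for trees
\cite{Zhang}, cycles and hypercubes \cite{LLY} and expanders \cite{Nenadov}.
Banerjee and Richards \cite{BR16} proved the bound $O(dN^{1/d})$ for the
$d$-dimensional pyramid.

A worst case bound does not show what a pyramid gains from its hierarchy: any two
pebbles, for instance, can be exchanged in $O(\log N)$ steps. For this one needs
$rt(G,\pi)$ itself, about which much less is known. It is NP-hard to compute
\cite{BR17,KSY}, even on trees \cite{Trees}. There are approximation algorithms
for paths \cite{KSY} and for cycles, subdivided stars and grids \cite{BGS}.
Demaine et al.\ \cite{DFKMS} obtain a constant factor on grids in a model where a
whole cycle of pebbles may rotate in one step. We know of no earlier constant
factor approximation for pyramids. In packet networks the optimal time is of the
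order of congestion plus dilation \cite{LMR}, but for matchings this fails by a
polynomial factor, already on the 2-dimensional pyramid
(Proposition~\ref{prop:rings}).

The pyramid $\triangle_{m,d}$ has levels $l=0,\dots,m-1$. Level $l$ is the mesh
on $\{0,\dots,2^l-1\}^d$, and for $l\ge1$ its vertex $x$ is joined to the parent
$\lfloor x/2\rfloor$ in level $l-1$. The multi-grid $\triangle'_{m,d}$ keeps this
edge only when all coordinates of $x$ are even.

Let $\delta\ge1$ be an integer. A graph is \emph{$\delta$-hyperbolic}
\cite{Gromov} if it has a vertex $o$ such that, writing $|x|=\dist(o,x)$, all
vertices $x,y,z$ satisfy
\begin{equation}\label{eq:hyp}
\dist(x,z)+|y|\le\max\{\dist(x,y)+|z|,\ \dist(y,z)+|x|\}+2\delta .
\end{equation}
Standard examples with bounded $\delta$ are trees, chordal graphs, and the balls
of a fixed hyperbolic tiling or hyperbolic group.

A \emph{move} is a traversal of an edge in one direction. The \emph{load} of a
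family of walks at a vertex is the number of its moves that end there. The
\emph{flux} $[P]$ of a walk $P$ assigns to each ordered adjacent pair $(x,y)$ the
number of moves from $x$ to $y$ minus the number from $y$ to $x$. Define
$\lambda(G,\pi)$ as the least integer $T$ for which every $v$ has a probability
distribution on walks $P_v$ from $v$ to $\pi(v)$ such that
\begin{enumerate}
\item each walk has at most $T$ moves,
\item the expected load of $\{P_v\}$ is at most $T$ at each vertex, and
\item $\sum_v\E[P_v]=0$, that is, the expected total flux vanishes.
\end{enumerate}
We also need an integral version. A \emph{plan} for $\pi$ consists of one walk
from each $v$ to $\pi(v)$, together with a multiset of closed walks called
\emph{loops}, such that the total flux is zero. It has \emph{width} at most $T$
if each walk and loop has at most $T$ moves and the load is at most $T$
everywhere.

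\begin{theorem}\label{thm:main}
For all $\Delta$ and $\delta$ there is a constant $C$ such that, for every
connected $\delta$-hyperbolic graph $G$ of maximum degree at most $\Delta$ and
every permutation $\pi$,
\[
\lambda(G,\pi)\le rt(G,\pi)\le C\,\lambda(G,\pi).
\]
For fixed $\Delta$ and $\delta$, a routing with at most $C\lambda(G,\pi)$ steps
can be found in expected polynomial time.
\end{theorem}

\begin{proof}
A swap consists of two opposite moves. So the trajectories of the pebbles in a
$T$-step routing satisfy conditions 1--3, and $\lambda\le rt\le3N$. For a given
$T$ the three conditions form a linear program of polynomial size: take $T+1$
time layers of $G$, allow waiting, and send one unit of flow for each pebble.
Decomposing the flows into paths, we find $\lambda$ and distributions of
polynomial support in polynomial time. If $\lambda=0$ then $\pi$ is the identity.
Otherwise Proposition~\ref{prop:round} rounds the distributions to a plan of
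width $O(\lambda)$, and Proposition~\ref{prop:plan} turns that plan into
$O(\lambda)$ matchings. \qed
\end{proof}

\begin{corollary}
For fixed $d$, the conclusions of Theorem~\ref{thm:main} hold for
$\triangle_{m,d}$ and $\triangle'_{m,d}$, with a constant independent of $m$ and
$\pi$.
\end{corollary}

\begin{proof}
The pyramid has degree at most $2^d+2d+1$. Graphs of this kind are known to be
hyperbolic \cite{Kai}, and the check is short. Let $o$ be the apex, so $|x|$ is
the level of $x$. Let $\ell=\ell(x,y)\le\min\{|x|,|y|\}$ be the largest level at
which the ancestors of $x$ and $y$ differ by at most 1 in every coordinate. Then
\[
|x|+|y|-2\ell-1\le\dist(x,y)\le|x|+|y|-2\ell+d .
\]
For the upper bound, pass through those ancestors. For the lower bound, a path
whose smallest level is $j$ has at least $|x|+|y|-2j$ vertical moves. If $j>\ell$,
the ancestors at level $j$ differ by at least $2^{j-\ell-1}+1\ge2(j-\ell)-1$ in
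some coordinate, and the path has at least that many horizontal moves. Since
$\ell(x,z)\ge\min\{\ell(x,y),\ell(y,z)\}-1$, we get \eqref{eq:hyp} with
$\delta=d+1$.

The multi-grid is a subgraph, so its $\lambda$ is no smaller. The ends of a
pyramid edge are within distance $d+1$ in it. By Lemma~\ref{lem:local} it can
therefore simulate a step of the pyramid in $O_d(1)$ steps. \qed
\end{proof}

The main difficulty is that the flux must be \emph{exactly} zero after rounding.
We therefore round surfaces spanned by the walks, and not just the walks. In a
hyperbolic graph a closed walk of length $O(T)$ bounds a surface of area $O(T)$.
The rounding method of Beck and Fiala \cite{BF} then leaves an error of $O(T)$ on
each face, and short loops can cancel an error of that size. We make no attempt
to optimize constants.

\section{Rounding In A Hyperbolic Graph}

Constants in this section depend on $\Delta$ and $\delta$. The first two lemmas
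are classical, and we include their proofs in the form we need. The first is the
argument of \cite{BF}; see also \cite{KLRTVV}.

\begin{lemma}\label{lem:BF}
Let $a_1,\dots,a_n$ be random vectors, each with finitely many values, all of
$\ell_1$-norm at most $L$. In polynomial time we can choose a value $\hat a_i$ of
each $a_i$ so that $\|\sum_i(\hat a_i-\E a_i)\|_\infty\le2L$.
\end{lemma}

\begin{proof}
Treat the probabilities as variables, and suppose that $f>0$ of them are
fractional. These belong to at most $f/2$ indices $i$. Call a coordinate
\emph{large} if the absolute coefficients of the fractional variables in it sum
to more than $2L$. Fewer than $f/2$ coordinates are large. So we can change the
fractional variables, preserving every large coordinate and the total probability
of every index, until one more variable is 0 or 1. Repeat. Once a coordinate is
not large, it changes by at most $2L$ in all. \qed
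\end{proof}

Let $X$ be the simplicial complex whose simplices are the vertex sets of diameter
at most $8\delta$ in $G$. Every vertex lies in $O(1)$ simplices. We use oriented
chains, with norms taken on their coefficients, and a simplex with a repeated
vertex counts as zero. A flux is a 1-chain of $X$. The next lemma is due to
Gromov and Rips \cite{Gromov}.

\begin{lemma}\label{lem:fill}
(a) If $P$ is a closed walk with $\ell$ moves, then $[P]=\partial F$ for an
integer 2-chain $F$ with $\|F\|_1\le4\ell$.
(b) Every real 2-chain $S$ with $\partial S=0$ is the boundary of a real 3-chain.
Both chains can be found in polynomial time.
\end{lemma}

\begin{proof}
For a vertex $v$, let $v'$ be a vertex at distance $\min\{4\delta,|v|\}$ from $v$
on a shortest path to $o$. Suppose $|u|,|w|\le|v|$. Taking $y=v$ in
\eqref{eq:hyp} gives
\begin{gather}
\dist(u,w)\le\max\{\dist(u,v),\dist(v,w)\}+2\delta,\label{eq:a}\\
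\dist(v,w)\le8\delta\ \Longrightarrow\ \dist(v',w)\le6\delta.\label{eq:b}
\end{gather}
(When $|v|<4\delta$ we have $v'=o$, and \eqref{eq:b} is immediate.)

(a) Maintain a cyclic sequence of vertices with consecutive distances at most
$8\delta$, starting from $P$. Call a consecutive pair \emph{long} if its distance
exceeds $6\delta$. While there are at least three terms, take a term $v$ with
$|v|$ largest, and let $u,w$ be its neighbours in the sequence. If neither $uv$
nor $vw$ is long, delete $v$. By \eqref{eq:a} this changes the 1-chain by the
boundary of one triangle of $X$. Otherwise replace $v$ by $v'$. By \eqref{eq:b}
this uses two triangles, and neither new pair is long. Twice the number of terms
plus the number of long pairs starts at $2\ell$ and drops each time. A cyclic
sequence with at most two terms is the zero chain.

(b) If $S\ne0$, let $v$ be a vertex of its support with $|v|$ largest, so
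$v\ne o$. Write $S=v*A+S_1$, where $*$ denotes the cone and the chains $A,S_1$
avoid $v$. From $\partial S=0$ we get $\partial A=0$. By \eqref{eq:b}, $v'*v*A$
is a 3-chain of $X$, and its boundary is $v*A-v'*A$. Subtracting this boundary
removes $v$ from the support and introduces at most $v'$, which is nearer to $o$.
No vertex is removed twice, so we reach zero within $N$ rounds. \qed
\end{proof}

\begin{proposition}\label{prop:round}
Let $G$ be as in Theorem~\ref{thm:main} and let $T=\lambda(G,\pi)\ge1$. Then a
plan for $\pi$ of width $O(T)$ can be found in polynomial time.
\end{proposition}

\begin{proof}
Fix a shortest path $P^0_v$ from $v$ to $\pi(v)$. For each walk $P$ in the
support of $P_v$, Lemma~\ref{lem:fill}(a) gives a 2-chain $F(P)$ with
\[
\partial F(P)=[P]-[P_v^0],\qquad\|F(P)\|_1\le8T .
\]
Attach to $P$ the vector that lists its loads and the coefficients of $F(P)$.
Its $\ell_1$-norm is at most $9T$. Lemma~\ref{lem:BF} selects walks $\hat P_v$ of
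total load at most $19T$ such that
\[
S'=\sum_v\bigl(F(\hat P_v)-\E F(P_v)\bigr)\quad\text{satisfies}\quad
\|S'\|_\infty\le18T .
\]
Let $z=\sum_v[\hat P_v]$. The paths $P_v^0$ cancel in $\partial S'$, and
condition 3 gives $\partial S'=z$.

Next we make $S'$ integral; a similar passage from real to integer fillings is
used in \cite{CDMW}. Concatenating the $\hat P_v$ along the cycles of $\pi$ gives
closed walks, so $z=\partial S_0$ for some integer 2-chain $S_0$, possibly a
large one. By Lemma~\ref{lem:fill}(b), $S'-S_0=\partial Y$ for a real 3-chain
$Y$. Round each coefficient of $Y$ down, and put
$S=S_0+\partial\lfloor Y\rfloor$. Then $S$ is integral and $\partial S=z$. Also
$S-S'=\partial(\lfloor Y\rfloor-Y)$, and a triangle lies in $O(1)$ tetrahedra.
Hence $\|S\|_\infty\le18T+O(1)$.

Finally, replace each edge of $X$ by a fixed shortest path of $G$, reversed when
the edge is reversed. This leaves $z$ unchanged. It turns the boundary of each
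triangle into a closed walk of at most $24\delta$ moves, and these walks have
load $O(1)$. Take them as loops, with the multiplicities and directions given by
$-S$. The loops have flux $-z$ and load $O(T)$, so with the $\hat P_v$ they form
the required plan. \qed
\end{proof}

\section{From A Plan To Matchings}

Hyperbolicity is not used in this section. Constants depend only on the degree
bound $\Delta\ge2$.

\begin{proposition}\label{prop:plan}
If $\pi$ has a plan of width at most $T$, where $T\ge1$, then $rt(G,\pi)=O(T)$.
The routing can be found in expected time polynomial in $N$ and $T$.
\end{proposition}

Moving some pebbles along their walks displaces the others. We will time the
moves so that the flux nearly cancels in every short time window. The displaced
pebbles then have a plan of half the width, and we repeat.

Fix an integer $B$, sufficiently large in terms of $\Delta$, and put
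\[
k=\Delta B,\qquad\eps=k^{-4},\qquad R=k^{40}.
\]
We may assume $N\ge B$. Partition the vertices into connected \emph{clusters} of
between $B$ and $k$ vertices. To do so, root a spanning tree at a leaf,
repeatedly cut off a minimal rooted subtree with at least $B$ vertices, and add
the remainder to the last piece. Paths inside a cluster are taken in a fixed
spanning tree of that cluster. Products of permutations are read from right to
left.

\begin{lemma}\label{lem:local}
If every cycle of $\sigma$ has diameter at most $r$ in $G$, then
$rt(G,\sigma)=O_r(1)$.
\end{lemma}

\begin{proof}
Enclose each cycle in the ball of radius $r$ about one of its vertices. Each ball
has bounded size and meets boundedly many others. Colour the balls with boundedly
many colours so that balls of one colour are disjoint. For one colour at a time,
route the cycles inside their balls in parallel. \qed
\end{proof}

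\begin{lemma}\label{lem:cut}
Consider disjoint linear or cyclic sequences of objects. Suppose each object is
assigned to a cluster, and no cluster receives more than $H$ objects, where $H$
is a positive integer. Then we can select at most one object per cluster so that
cutting at the selected objects leaves pieces of at most $4H$ objects. A sequence
is left uncut only if it has fewer than $H$ objects.
\end{lemma}

\begin{proof}
Divide every sequence of at least $H$ objects into blocks of between $H$ and
$2H-1$ consecutive objects. Any $j$ blocks meet at least $j$ clusters. By Hall's
theorem we can select one object from each block, all in different clusters. \qed
\end{proof}

When the sequences are walks, we assign a move to the cluster in which it ends,
and we cut after each selected move.

\subsection{A Timetable For The Moves}

A \emph{track} is a simple path, or a simple cycle with a chosen starting vertex.
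The next lemma uses random delays on decreasing scales, following Leighton, Maggs
and Rao \cite{LMR} (see also \cite{Rothvoss}). In addition to the load it
controls the flux.

\begin{lemma}\label{lem:time}
Let $U\ge R$. Consider a family of tracks with at most $U$ moves each, such that
at most $U$ moves end in any cluster. The moves can be given times in
$[1,5U/\eps)$ so that:
\begin{enumerate}
\item[(a)] along a track, each time exceeds the previous one by between $1/2$
and $2$;
\item[(b)] for each integer $a$, at most $B/10$ moves with times in $[a,a+1)$ end
in any cluster;
\item[(c)] if the total flux is zero, then for each integer $a$ the moves with
times in $[a,a+R)$ have flux at most $2\eps^2R$ in absolute value on every edge.
\end{enumerate}
\end{lemma}

\begin{proof}
For a time interval $J$, let $L_K(J)$ count the moves in $J$ that end in cluster
$K$, and let $\Phi_e(J)$ be the flux of the moves in $J$ on edge $e$. If the
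total flux is not zero, ignore all statements about $\Phi_e$. Choose
$I_0>\dots>I_s=R$ with $I_{j-1}=I_j^2$ and $I_0\le U<I_0^2$. Put $\eta_{-1}=0$
and $\eta_j=2\sum_{i\le j}I_i^{-1/4}$, so that $\eta_j\le\eps^2$. After stage $j$
we will have, for all integers $a$ and all intervals $J$ of length $I_j$,
\begin{equation}\label{eq:inv}
L_K([a,a+1))\le20\log_2I_j,\qquad L_K(J)\le(\eps+\eta_j)I_j,\qquad
|\Phi_e(J)|\le(\eps^2+\eta_j)I_j .
\end{equation}
For $j=s$ this gives (b) and (c), since $20\log_2R\le B/10$ for large $B$.

In stage $j$ we make a random choice, independently for each track, such that
every interval $J$ satisfies
\begin{equation}\label{eq:exp}
\E L_K(J)\le(\eps+\eta_{j-1})|J|,\qquad
|\E\Phi_e(J)|\le(\eps^2+\eta_{j-1})|J| .
\end{equation}

In stage 0, each track draws a delay $D$, the sum of two independent uniform
variables on $[0,U/\eps]$, and its $i$th move gets time $i+D$. The density of $D$
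is at most $\eps/U$, which gives the first bound. The density is also
$(\eps/U)^2$-Lipschitz. The moves on $e$ form at most $U$ opposite pairs, and the
indices in a pair differ by at most $U$. This gives the second bound.

In stage $j\ge1$, write $I=I_{j-1}$. For an integer $b$, let $\psi_b$ equal 1 on
$[bI^2,(b+1)I^2]$, fall linearly to 0 over the two adjacent intervals of length
$I^2$, and vanish elsewhere. Each track draws independent uniform variables
$\theta_b\in[0,1]$, and its $i$th move is further delayed by
\[
2I\cdot\dist\Bigl(\sum_b\theta_b\psi_b(i),\ \mathbb Z\Bigr).
\]
Some $\psi_b(i)$ equals 1, so this delay is uniform on $[0,I]$. The expected new
value of $\Phi_e(J)$ is therefore $I^{-1}\int_J\Phi_e^{\rm old}([x-I,x))\,dx$,
and likewise for $L_K$. So \eqref{eq:exp} follows from \eqref{eq:inv} for $j-1$.
The delays of consecutive moves differ by at most $4/I$. As $\sum_j4/I_j\le1/2$
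and $\sum_jI_j\le2U$, property (a) and the stated range of times hold for every
outcome.

Stage $j$ has the following bad events, for integers $a$. The first kind is that
$L_K([a,a+1))>20\log_2I_j$. The second is that $L_K([a,a+I_j))$ or
$\Phi_e([a,a+I_j))$ differs from its mean by more than $I_j^{3/4}$. If none
occurs, then \eqref{eq:inv} holds. Indeed, shifting an interval to integer
endpoints changes its count by at most $80\log_2I_j\le I_j^{3/4}$.

In an event of the first kind each track contributes at most 2, and the mean is
at most 1. Hence $\E2^{L_K}\le e^{3/2}$, and the probability is at most
$5I_j^{-20}$. In an event of the second kind each track contributes at most $k$
in absolute value, because it is simple. The expected absolute contributions sum
to at most $I_j$, so the variance is at most $kI_j$. Bernstein's inequality
bounds the probability by $2\exp(-\sqrt{I_j}/(4k))$. Since $I_j\ge k^{40}$, both
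probabilities are at most $I_j^{-19}$.

In stage 0 an event involves at most $2U$ tracks, and a track is involved in
$O(U^2/\eps)$ events. In a later stage an event involves only moves whose old
times lie within $I$ of its interval, and by \eqref{eq:inv} there are $O(I)$ of
these. A move depends on at most three variables, a variable affects at most
$3I^2$ moves, and a move is involved in $O(I)$ events. In both cases an event
shares variables with $O(I_j^8)$ others, with an absolute implied constant. By
the Lov\'asz Local Lemma all the bad events can be avoided.

The algorithm of Moser and Tardos \cite{MT} finds such an outcome in expected
polynomial time. It is enough to sample each variable to $O(\log U)$ bits, since
truncation affects an event only when one of the times involved is extremely
close to an integer. \qed
\end{proof}

At an integer time $t$, the \emph{position} of a track is the end of its last
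move before $t$, or its first vertex if there is no such move. The track is
\emph{under way} if some but not all of its moves are before $t$. By (a) and (b),
\begin{equation}\label{eq:occ}
\text{at most $B/5$ tracks that are under way have their positions in any one
cluster.}
\end{equation}

\subsection{Involutions And Thinning}

For involutions we use a familiar device (compare \cite{ACG,Nenadov}): bring the
partners together, exchange them, and undo the first part.

\begin{lemma}\label{lem:inv}
Let $\sigma$ be an involution and let $T\ge1$. Suppose its transposed pairs are
joined by walks of at most $T$ moves, with load at most $T$. Then
$rt(G,\sigma)=O(T)$.
\end{lemma}

\begin{proof}
Split the pairs into at most $2k$ classes so that no cluster meets two pairs of
one class, and treat the classes in turn. For each pair in the class, let one
pebble follow the walk, made simple by erasing cycles. Give its partner a track
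with no moves. Apply Lemma~\ref{lem:time} with $U=\max\{kT,R\}$. By
\eqref{eq:occ}, a cluster contains at most $B/5+3\le\lfloor B/2\rfloor$ positions
at each integer time.

Split each cluster into two halves. Keep each of these pebbles in the cluster of
its position, in the first half at even times and in the second half at odd
times. Passing from time $t$ to $t+1$ is a product of disjoint transpositions of
diameter at most $2k+2$. By Lemma~\ref{lem:local} we obtain $O(T)$ matchings that
bring every pair into a common cluster. Exchange the partners there, and run
those matchings in reverse order. This exchanges each pair and restores every
other pebble. \qed
\end{proof}

Let $\pi$ be a permutation and $M$ a set of vertices. Let $\pi_M$ send each
vertex of $M$ to the next vertex of $M$ on its cycle, and fix all other vertices.
A \emph{stretch} runs along a cycle from a vertex of $M$ to just before the next
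one. A cycle that misses $M$ is a single stretch. Then
\begin{equation}\label{eq:stretch}
\pi=\pi_M\,\tau,\qquad\text{where $\tau$ shifts each stretch cyclically.}
\end{equation}

\begin{lemma}\label{lem:thin}
Let $\pi$ have a plan of width at most $T$, where $T\ge1$. There is a set $M$,
with at most one vertex in each cluster, such that
$rt(G,\pi)\le rt(G,\pi_M)+O(T)$. Moreover $\pi_M$ has a plan of load at most $T$
in which every walk and loop has at most $4kT$ moves, and the walks starting
outside $M$ have none.
\end{lemma}

\begin{proof}
Obtain $M$ by applying Lemma~\ref{lem:cut} to the cycles of $\pi$, with $H=k$.
Each stretch has at most $4k$ vertices. Concatenate their walks. This gives the
walks of $\pi_M$, and one new loop for each cycle that misses $M$. Keep the old
loops.

A cyclic shift is a product of two reflections, so $\tau$ is a product of two
involutions that preserve the stretches. Join each transposed pair along the
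concatenated walk of its stretch. These walks have length and load $O(kT)$, so
Lemma~\ref{lem:inv} gives $rt(G,\tau)=O(T)$. \qed
\end{proof}

\subsection{Plans Of Bounded Width}

The next lemma says that flux is the only obstruction to routing in bounded time.
It is analogous to the index theory of quantum cellular automata \cite{GNVW,FH}.

\begin{lemma}\label{lem:base}
If $\pi$ has a plan of width at most $T$, then $rt(G,\pi)$ is bounded by a
function of $T$ and $\Delta$ alone.
\end{lemma}

\begin{proof}
Take $T$ to be a positive integer and put $H=kT$. By Lemma~\ref{lem:thin} it
suffices to route $\pi_M$. Choose two disjoint sets of vertices, called
\emph{pools}, each with one vertex in every cluster, so that the first contains
$M$.

We maintain a family of closed walks carrying \emph{marks}. A mark is a place on
one of the walks, labelled by a vertex of the cluster in which that place lies.
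All labels are different. The family defines a permutation, which sends each
label to the label of the next mark and fixes all other vertices. A \emph{gap} is
the part of a closed walk between consecutive marks, or a whole closed walk
without marks. We start with the loops of the plan for $\pi_M$ and with its walks
concatenated along the cycles of $\pi_M$, marked at $M$. All gaps have at most
$4H$ moves, and all labels come from one pool.

The total flux is zero, so each move can be paired with an opposite move on the
same edge. Colour the pairs with boundedly many colours so that two pairs of one
colour are at distance more than $4H$. For each colour in turn, perform the
following two operations.

First, delete the pairs of that colour. When moves $xy$ and $yx$ are deleted,
join the two loose ends at $x$, if there are any, and do the same at $y$. A pair
lies in at most two gaps, and no gap meets two of these pairs. The remaining
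moves of the affected gaps form walks from the same initial marks to the same
final marks, and possibly unmarked closed walks. So for each pair the permutation
changes by at most one transposition. These transpositions are disjoint and have
bounded diameter. All gaps now have at most $8H$ moves.

Second, apply Lemma~\ref{lem:cut} to the closed walks and put new marks at the
cuts, labelled from the other pool. Then erase the old marks. By
\eqref{eq:stretch}, adding the new marks and erasing the old ones each multiply
the permutation by one whose cycles have diameter at most $8H+2k$. All gaps again
have at most $4H$ moves, and all labels come from one pool.

After the last colour there are no moves and no marks, so the permutation is the
identity. Thus $\pi_M$ is a product of boundedly many permutations covered by
Lemma~\ref{lem:local}. \qed
\end{proof}

\subsection{Halving The Width}

\begin{lemma}\label{lem:half}
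Let $\pi$ have a plan of width at most $T$, where $T\ge R$. Then there is a
permutation $\gamma$ with a plan of width at most $T/2$ such that
$rt(G,\pi)\le rt(G,\gamma)+O(T)$.
\end{lemma}

\begin{proof}
Take $M$ and the plan for $\pi_M$ from Lemma~\ref{lem:thin}. Decompose the plan
into one simple path for each vertex of $M$ and a multiset of simple cycles,
discarding cycles that only cross an edge and return. These tracks have total
flux zero. Apply Lemma~\ref{lem:time} with $U=4kT$. Divide time into
$w=\lceil5U/(\eps R)\rceil\le6U/(\eps R)$ \emph{windows}, with boundaries
$0,R,\dots,wR$.

\emph{Ports.} Reserve one \emph{spare} vertex outside $M$ in every cluster. At a
boundary, call a track \emph{anchored} if it is a path, or if it is a cycle that
is under way. By \eqref{eq:occ}, at most $B/5+2$ anchored tracks have their
positions in any cluster. Give them distinct non-spare vertices of that cluster
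as their \emph{ports}. At the first and last boundaries only the paths are
anchored, and we take their positions, which lie in $M$, as their ports.

\emph{One window.} Fix the $i$th window. Each track that is anchored at one or
both of its boundaries gives a \emph{segment}, made of the moves of the track in
the window. If the track is anchored at the start, we prefix the path from its
port to its position. If it is anchored at the end, we append the path from its
new position to its new port. Any other track with a move in the window is a
cycle lying wholly in the window, and we call it \emph{internal}.

Let $g_i$ be the total flux of the segments and internal cycles. By
Lemma~\ref{lem:time}(c),
\[
\|g_i\|_\infty\le2\eps^2R+2k\le h,\qquad\text{where }h=3\eps^2R .
\]
Whenever $g_i(x,y)>0$, add $g_i(x,y)$ \emph{free moves} from $y$ to $x$. The
total flux in the window is now zero. At most $H=k^2h$ free moves end in any
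cluster.

Among the segments and free moves, as many arrive at each vertex as depart from
it. Pair arrivals with departures to form closed walks. A vertex is the initial
port of at most one segment and the final port of at most one segment. If it is
both, pair those two ends with each other. Mark every junction that involves an
anchored end of a segment. Thus each port in use carries exactly one mark.

Next apply Lemma~\ref{lem:cut} to the maximal runs of free moves. At each cut,
insert a detour to the spare vertex of the cluster and back, and put a mark at
the spare vertex. All marks lie at different vertices. Let $\sigma_i$ send each
mark to the next one on its closed walk, and fix all other vertices.

The walks between consecutive marks form a plan for $\sigma_i$, whose loops are
the internal cycles and the unmarked closed walks. By Lemma~\ref{lem:time}(a,b),
its width is bounded in terms of $k$. So $rt(G,\sigma_i)=O(1)$ by
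Lemma~\ref{lem:base}.

Every segment has a marked end. Hence a walk between consecutive marks contains
at most one piece of a run of free moves, and has at most $4H+2k\le6H$ moves
outside segments. For the same reason an unmarked closed walk consists of free
moves only, and it has fewer than $H$ of them.

\emph{All windows.} Let $\sigma=\sigma_w\cdots\sigma_1$. Then
$rt(G,\sigma)=O(w)=O(T)$. Follow a pebble through the plans of
$\sigma_1,\dots,\sigma_w$. If it ends a window by taking a segment to its port,
then it starts the next window on the next segment of the same track. A pebble
starting in $M$ therefore follows its own path, and $\sigma$ agrees with $\pi_M$
on $M$. Write $\sigma=\pi_M\gamma$, where $\gamma$ fixes $M$ and agrees with
$\sigma$ elsewhere. Since $rt(G,\gamma^{-1})=rt(G,\gamma)$, we have
$rt(G,\pi)\le rt(G,\gamma)+O(T)$.

It remains to give a plan for $\gamma$. A pebble starting outside $M$ uses only
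segments of cycles. Once it enters the first segment of a cycle, it takes all the
segments of that cycle consecutively and returns to the vertex where it entered.
Erase these closed subwalks from its walk. Take as loops the unmarked closed
walks of all the windows.

The moves now present are exactly the free moves and the detours to spare
vertices. Their flux is $-\sum_ig_i$. The paths to and from the ports cancel
between consecutive windows, so $\sum_ig_i$ is the total flux of the tracks,
which is zero. We therefore have a plan for $\gamma$. Each walk or loop in it has
at most $6Hw$ moves, and its load is at most $(\Delta h+2)w\le6Hw$. Finally,
\[
6Hw\le6\cdot3k^2\eps^2R\cdot\frac{24kT}{\eps R}=\frac{432\,T}{k}\le\frac T2
\]
because $B$ is large. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:plan}]
Apply Lemma~\ref{lem:half} until the width is at most $R$, and finish with
Lemma~\ref{lem:base}. The number of steps is $O(T+T/2+\cdots)+O(1)=O(T)$. Apart
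from Lemma~\ref{lem:time}, the constructions use only greedy colouring, bipartite
matching, decomposition of walks, and routing in subgraphs of bounded size. \qed
\end{proof}

\section{Routing Time On Median Graphs}

The rounding argument also applies under non-positive curvature, with a
polylogarithmic loss. A graph is \emph{median} if any three vertices have a
unique vertex that lies on a shortest path between each two of them. Products of
trees are examples.

\begin{theorem}
Let $G$ be a median graph with $N\ge2$ vertices and maximum degree at most
$\Delta$. Then, for every $\pi$,
\[
\lambda(G,\pi)\le rt(G,\pi)\le O_\Delta(\log^{3/2}N)\,\lambda(G,\pi).
\]
For fixed $\Delta$, such a routing can be found in expected polynomial time.
\end{theorem}

\begin{proof}
We use three known facts.
\begin{enumerate}
\item[(i)] Filling in all the cubes of $G$ gives a contractible complex $X$
\cite{Chepoi}.
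\item[(ii)] The vertices on shortest paths from $x$ to $y$ induce the covering
graph of a distributive lattice \cite{BC}. So these paths correspond to the
linear extensions of a partial order on $\dist(x,y)$ elements.
\item[(iii)] Vectors of Euclidean norm at most 1 in $\mathbb R^n$ can be given
signs so that their sum has $\ell_\infty$-norm $O(\sqrt{\log2n})$ \cite{Ban}, in
expected polynomial time \cite{BDGL}.
\end{enumerate}

Two linear extensions are related by adjacent transpositions in which no pair is
exchanged twice. Each transposition moves the path across a square, and different
pairs give different squares. So two shortest paths from $x$ to $y$ differ by the
boundary of an integer 2-chain of Euclidean norm at most $\dist(x,y)$. Given a
triangle of shortest paths, compare each side with the path through the median of
the three corners. This fills the triangle by a chain whose Euclidean norm is at
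most the perimeter.

Let $T=\lambda(G,\pi)\ge1$. Bisect a walk $P$ of at most $T$ moves recursively,
joining the ends of each part by a fixed shortest path. This gives at most
$\lceil\log_2T\rceil$ generations of triangles, each generation of total
perimeter at most $2T$. Hence the chains $F(P)$ in the proof of
Proposition~\ref{prop:round} can be chosen so that the vector attached to $P$ has
Euclidean norm at most $L=O(T\log2T)$. These vectors have $O_\Delta(N)$
coordinates.

We replace Lemma~\ref{lem:BF} by the usual rounding of binary digits. First round
each distribution to multiples of $2^{-q}$, with $q=O(\log N)$ large enough that
the total error is at most 1. For $j=q,\dots,1$, each distribution has an even
number of walks whose probability is an odd multiple of $2^{-j}$. Pair them up.
Apply (iii) to the differences of the paired vectors, and transfer probability
$2^{-j}$ within each pair in the direction given by its sign. At the end each
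pebble has a single walk, and the error in every coordinate is
$O_\Delta(L\sqrt{\log N})$.

The rest of the proof of Proposition~\ref{prop:round} goes through with squares
and 3-cubes for triangles and tetrahedra, and with (i) for
Lemma~\ref{lem:fill}(b). It gives a plan of width $O_\Delta(T\log^{3/2}N)$, and
Proposition~\ref{prop:plan} applies. \qed
\end{proof}

\section{Limits Of The Linear Program}

We first show that the flux condition cannot be omitted from $\lambda$, even on a
pyramid.

\begin{proposition}\label{prop:rings}
The $N$-vertex pyramid $\triangle_{m,2}$, $m\ge2$, has a permutation that moves
each pebble across at most one edge and has routing time
$\Omega(N^{1/4}/\sqrt{\log N})$.
\end{proposition}

\begin{proof}
Let $n=2^{m-1}$, and let $\pi$ rotate each concentric square of the base
counterclockwise by one position. Draw every vertex at the centre of its dyadic
square in $[0,n]^2$. The concentric squares enclose a total area of
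$\Omega(n^3)$.

Given a $T$-step routing, form for each $v$ the closed walk that goes directly to
$\pi(v)$ and returns along the trajectory of the pebble. Signed area is linear in
the flux, and the trajectories have total flux zero. So the signed areas of these
closed walks sum to $\Omega(n^3)$.

The area of one such walk is at most the square of its Euclidean length. This is
at most $T+1$ times the sum of the squared lengths of its moves. An edge whose
higher end is $j$ levels above the base has length at most $2^j$, and that level
has $n^2/4^j$ vertices. So the squared lengths of the edges of a matching sum to
at most $mn^2$. Therefore $(T+1)(2Tm+1)n^2=\Omega(n^3)$, which gives
$T=\Omega(\sqrt{n/m})$. \qed
\end{proof}

Finally, neither hypothesis of Theorem~\ref{thm:main} can simply be dropped.

\begin{proposition}
There are graphs of maximum degree 4 with permutations such that $\lambda=O(1)$
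and $rt=\Omega(N^{1/2})$. There are also 1-hyperbolic graphs with permutations
such that $\lambda=O(1)$ and $rt=\Omega(N^{1/4})$.
\end{proposition}

\begin{proof}
Take a grid of $s\times s$ square faces, $s\ge3$, and identify antipodal points
of its boundary. This gives a graph $G$ of maximum degree 4 in the projective
plane, with $s^2+1$ vertices. The boundary becomes a cycle $c$, which is not a
sum of faces modulo 2. Let $\pi$ rotate $c$ by one position.

The counterclockwise boundaries of the faces have total flux $2[c]$. Assign each
face to one of its corners. With probability $1/2$, let each pebble walk
clockwise round its faces before going directly to its destination. The expected
flux is zero, so $\lambda=O(1)$.

A non-contractible cycle meets $c$. It lifts to a path between antipodal boundary
points of the doubled square, so it has at least $s$ edges. Hence every cycle
modulo 2 with fewer than $s$ edges is a sum of faces. Given a $T$-step routing,
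form closed walks as in the previous proof. Each has at most $T+1$ moves, and
they sum to $c$. So $T+1\ge s$.

Now add a vertex $o$ that is adjacent to all the others and fixed by $\pi$. The
new graph satisfies \eqref{eq:hyp} with $\delta=1$, and still $\lambda=O(1)$.
Suppose a routing has $(T+1)^2<s$. The closed walks that avoid $o$ are sums of
faces modulo 2. At most $T+1$ pebbles ever visit $o$. Their closed walks sum
modulo 2 to a cycle with at most $(T+1)^2$ edges. This cycle avoids $o$, because
$c$ and the other walks do, so it too is a sum of faces. Then $c$ is a sum of
faces, a contradiction. \qed
\end{proof}

\end{document}
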